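# Sequential design and the trade-off between global and local risks

Claude

*Autonomous unpublished manuscript*

Cai, Low and Zhao (2007) showed in the white noise model that, over a Besov ball with $p<\infty$, a globally rate-optimal estimator loses a logarithmic factor at most points. We determine how this loss depends on the design. Consider Gaussian regression over a known Besov ball on $[0,1]^d$ with $p<\infty$ and $\alpha>d/p$. The $n$ observations are collected in $k$ stages, at most $m$ of them after the first stage. The best pointwise rate compatible with the classical global rate is then the minimax rate for $n/\Lambda$ observations, where
$$\Lambda=\min\{\log n,\ L_k(n)+\log(n/m)\}$$
and $L_k$ is the $k$-fold iterated logarithm, truncated below at one. The trade-off therefore disappears exactly when $m$ is of order $n$ and $k\ge\log^*n-O(1)$. The upper bound comes from a general theorem: over any class obeying a local mean-value inequality, any estimator with values in the class can be merged with any pointwise estimator. Under squared loss the same law holds for Sobolev classes of dominating mixed smoothness. For an ellipsoid of Rademacher series, by contrast, the logarithmic loss persists under every design.

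Keywords: active learning; Besov class; constrained risk inequality; iterated logarithm; loss adaptation; mixed smoothness; multistage design; nonparametric regression

## 1. Introduction

An estimate of a regression function can be judged by its integrated error or by its error at individual points. Each criterion has its own minimax theory, but one estimate usually has to serve both purposes. Cai, Low and Zhao (2007) asked whether it can be optimal for both, and called this the problem of loss adaptation.

For Besov balls with $p<\infty$ in the white noise model their answer was negative. Global rate optimality forces $n$ to be replaced by $n/\log n$ in the pointwise rate, even though the class is known. The penalty has the same form as the one found by Lepski (1990) and Brown and Low (1996) for unknown smoothness; see Cai (2012) for a survey.

The white noise model describes an experiment laid out in advance. It therefore does not tell us whether the two losses conflict under every way of collecting data. Work on sequential design gives little reason to expect a change. Castro, Willett and Nowak (2005) showed that sequential design does not improve the $L^2$ rate over Hölder balls. Bull (2013) showed that it does not improve the exponent of the uniform rate over Hölder or Besov balls, and obtained gains under an additional detectability assumption. These results concern one loss at a time.

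We show that sequential design removes the conflict over Besov balls, and we find how much feedback is needed. One stage costs a factor $\log n$ in sample size, two stages cost $\log\log n$, and each further stage takes another logarithm. After $\log^*n$ stages nothing is lost in either rate. Here $\log^*n$ is the number of logarithms needed to bring $n$ down to one or below. If only $m$ observations may follow the first stage, the term $\log(n/m)$ is added to the penalty, up to the ceiling $\log n$. The matching bounds are given in Sections 2 and 3.

The procedure starts from an arbitrary pilot estimator with values in the class. It tests the pilot at random points and substitutes a pointwise estimator near the points where the pilot fails. Its analysis requires only a local mean-value inequality for bounded differences of functions in the class. In Section 4 this gives the same law for classes of mixed smoothness under squared loss. Section 5 shows that some condition on the class is needed. It exhibits an ellipsoid on which the usual Sobolev rates are separately attainable, but no design removes the logarithm.

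The lower bounds for $k$ stages rest on a constrained risk inequality for multistage experiments. It is proved in Section 6, where related work on sequential testing is also discussed. The remaining proofs are in Section 7.

## 2. Trade-offs under multistage design

Let $(\mathcal X,\mu)$ be a probability space and $\mathcal F$ a known class of functions on it. We observe
$$Y_t=f(X_t)+\xi_t,\qquad t=1,2,\ldots,\tag{1}$$
where the $\xi_t$ are independent $N(0,1)$ variables. The statistician chooses the points $X_t$ and may repeat them.

A *$k$-stage procedure* takes its observations in at most $k$ batches and then returns an estimator $\hat f$. The size and design points of a batch may depend on earlier batches and on auxiliary randomization. For $1\le m\le n$, let $\mathcal P(n,k,m)$ be the set of $k$-stage procedures that never take more than $n$ observations in all, nor more than $m$ after the first batch. Fixed and random designs have $k=1$, and $\mathcal P(n,n,n)$ contains all sequential procedures.

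Fix $1\le r<\infty$. The global and local risks are
$$R_{\rm glob}(\hat f,f)=\mathrm E_f\|\hat f-f\|_{L^r(\mu)}^r,\qquad R_{\rm loc}(\hat f,x)=\sup_{f\in\mathcal F}\mathrm E_f|\hat f(x)-f(x)|^r .$$
The design does not depend on $x$, so one experiment must serve all points. The trade-off is described by
$$V_n(k,m,\epsilon)=\inf\Big\{\sup_xR_{\rm loc}(\hat f,x):\ \hat f\in\mathcal P(n,k,m),\ \sup_{f\in\mathcal F}R_{\rm glob}(\hat f,f)\le\epsilon^r\Big\}.$$

Put $L_1(G)=\max(1,\log G)$, $L_{k+1}=L_1\circ L_k$ and $\log^*n=\min\{k\ge1:L_k(n)=1\}$. For $G>0$ and $0<\kappa\le1$, define
$$\Lambda_k(G,\kappa)=\min\{L_1(G),\ L_k(G)+\log(1/\kappa)\}.\tag{2}$$
The function $L_1$ is 1-Lipschitz and at least one. It follows that multiplying $G$ by a constant, or raising it to a fixed positive power, changes (2) by at most a constant factor, uniformly in $k$ and $\kappa$.

Our first example is the Besov ball $\mathcal F=B^\alpha_{p,q}(M)$ on $[0,1]^d$ with Lebesgue measure. We always assume that $1\le p,q\le\infty$ and $\nu=\alpha-d/p>0$, and we use continuous versions of the functions. Write
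$$\beta=\frac{\nu}{2\nu+d},\qquad \rho_n=n^{-\beta}.$$
Constants $c,C$ may depend on the class and on $r$, but never on $n,k,m$ or $\epsilon$.

**Theorem 1.** *Let $\mathcal F=B^\alpha_{p,q}(M)$, $M'<M$ and $0<\eta<1$. There is $c>0$ with the following property. Suppose $\epsilon\ge1/n$ and $\hat f\in\mathcal P(n,k,m)$ satisfies $R_{\rm glob}(\hat f,f_0)\le\epsilon^r$ at some $f_0\in B^\alpha_{p,q}(M')$. Then*
$$R_{\rm loc}(\hat f,x)\ge c\left(\frac{\Lambda_k(\rho_n/\epsilon,\,m/n)}{n}\right)^{r\beta}\tag{3}$$
*for all $x$ outside a set of measure at most $\eta$.*

The case $k=1$ is a regression counterpart of Theorem 1 of Cai, Low and Zhao (2007). Since $\Lambda_k\ge1$ and estimators may be truncated, (3) also shows that no sequential procedure improves on the order $\rho_n^r$ for $\sup_xR_{\rm loc}$, even without a global constraint.

## 3. A rate-optimal multistage procedure

### 3.1. Merging two estimators

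Return to a general class $\mathcal F$. We assume that a difference of two of its members can be large at a point only if it is large on average over an associated set.

**Condition (M).** There are numbers $H,B,\rho>0$, $0<v\le1$ and $1\le s<2$, and sets $U_x$ with $\{(x,z):z\in U_x\}$ measurable, such that
$$\mu(U_x)\le v,\qquad \mu\{x:z\in U_x\}\le v\qquad\text{for all }x,z.$$
Moreover, every $h\in\mathcal F-\mathcal F$ satisfies $\sup|h|\le H$ and
$$|h(x)|\le\rho+B\Big(\frac1v\int_{U_x}|h|^s\,\mathrm d\mu\Big)^{1/s}\qquad\text{for all }x.\tag{4}$$

For example, (4) holds with $s=1$ if a linear smoother has bias at most $\rho/2$ over $\mathcal F$ and its kernel is bounded in absolute value by $(B/v)1\{z\in U_x\}$. Convexity of $\mathcal F$ is not required.

Let $g$ be a pilot estimator with values in $\mathcal F$. Let $T$ be a pointwise estimator obtained from an independent experiment. Choose $a>0$, $G\ge1$, $A\ge2$, $0<\kappa\le1$ and $k\ge1$, and put $\Lambda=\Lambda_k(G,\kappa)$. If $\Lambda=L_1(G)$, replace $k$ by 1.

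The pilot is screened in parallel *layers*, one for each integer $i\ge0$ with $2^{i+1}a\le H$. Layer $i$ looks for errors of size $a_i=2^ia$. Set
$$N_i=\lceil2^{is}/v\rceil,\qquad w_{i,1}=\Lambda+i,\qquad w_{i,l+1}=\exp(w_{i,l}),$$
$$n_{i,l}=\left\lceil\frac{8(3A+3)w_{i,l}}{a_i^2}\right\rceil,\qquad \gamma_{i,l}=\frac{\kappa\,2^{-l}w_{i,1}}{w_{i,l+1}}.$$
Layer $i$ proceeds as follows.

1. Draw $N_i$ independent *probes* from $\mu$.
2. At stage $l$, take $n_{i,l}$ new observations at each remaining probe $z$. Keep the probe if their mean differs from $g(z)$ by more than $3a_i/2$, and discard it otherwise.
3. If $l=k$, or if more than $\gamma_{i,l}N_i$ probes remain, stop and declare the remaining probes to be *alarms*. Otherwise go to stage $l+1$.

Let $\Omega$ be the set of $x$ for which $U_x$ contains an alarm from some layer. The merged estimator is
$$\hat f(x)=\begin{cases}T(x),&x\in\Omega,\\ g(x),&x\notin\Omega.\end{cases}\tag{5}$$
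The first-stage design does not depend on $g$, so these observations can be collected together with the data for $g$ and $T$.

**Theorem 2.** *Suppose that Condition (M) holds, $g$ takes values in $\mathcal F$, and $\sup_xR_{\rm loc}(T,x)\le\rho^r$. The screening takes at most $C\Lambda/(va^2)$ observations in its first stage, and at most $C\kappa\Lambda/(va^2)$ in all later stages together. The estimator (5) satisfies*
$$\sup_xR_{\rm loc}(\hat f,x)\le C(\rho+Ba)^r.\tag{6}$$
*For every $f\in\mathcal F$, with $h=f-g$,*
$$R_{\rm glob}(\hat f,f)\le R_{\rm glob}(g,f)+C\rho^r\left\{\mathrm E_f\int_{|h|>a}\Big(\frac{|h|}a\Big)^s\mathrm d\mu+G^{-A}+v^A\right\}.\tag{7}$$
*Here $C$ depends only on $r,s,A$ and $H$.*

The local bound (6) holds however poor the pilot is. Apart from the two remainder terms, the global cost in (7) comes only from places where the pilot is already wrong by more than $a$.

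### 3.2. Besov classes

Theorem 2 shows that the lower bound (3) is attained.

**Theorem 3.** *Let $\mathcal F=B^\alpha_{p,q}(M)$ and let $n$ be sufficiently large. Suppose a one-stage estimator with at most $n/3$ observations has maximum global risk at most $\epsilon^r$, where $\epsilon\ge1/n$. Then for all $k$ and $m$ there is $\hat f\in\mathcal P(n,k,m)$ with*
$$\sup_{f\in\mathcal F}R_{\rm glob}(\hat f,f)\le C\epsilon^r,\qquad \sup_xR_{\rm loc}(\hat f,x)\le C\left(\frac{\Lambda_k(\rho_n/\epsilon,\,m/n)}n\right)^{r\beta}.$$

For $p<\infty$, the classical global minimax rates have the form
$$\epsilon_n=n^{-\beta'}(\log n)^{\beta''},\qquad \beta<\beta'\le1/2;\tag{8}$$
see Donoho *et al.* (1995) and Delyon and Juditsky (1996). The ratio $\rho_n/\epsilon_n$ then lies between two positive powers of $n$, and Theorems 1 and 3 give the following answer.

**Corollary 1.** *Let $\mathcal F=B^\alpha_{p,q}(M)$, and let $\epsilon_n$ be a global rate of the form (8) that is attained by one-stage estimators. For every sufficiently large constant $K$ and all large $n$, uniformly in $k$ and $m$,*
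$$V_n(k,m,K\epsilon_n)\asymp\left(\frac{\min\{\log n,\ L_k(n)+\log(n/m)\}}{n}\right)^{r\beta}.$$
*In particular, this global rate and the local minimax rate can be attained together if and only if $m\asymp n$ and $k\ge\log^*n-O(1)$.*

For instance, a single follow-up batch of $n/\log n$ observations reduces the penalty from $\log n$ to $\log\log n$.

The next result covers pilots that are themselves sequential. It also preserves the pilot's global risk at each individual function.

**Corollary 2.** *Let $\mathcal F=B^\alpha_{p,q}(M)$, $0<\eta<1$ and $n\ge n_0(\eta)$. Let $g$ be any estimator with values in $\mathcal F$, based on at most $(1-\eta)n$ observations under any design. With at most $\eta n$ further observations in at most $\log^*n$ stages, one can construct $\hat f$ such that*
$$R_{\rm glob}(\hat f,f)\le(1+\eta)R_{\rm glob}(g,f)+n^{-r}\quad\text{for all }f\in\mathcal F,\qquad \sup_xR_{\rm loc}(\hat f,x)\le C_\eta\rho_n^r .$$

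**Remark.** Any estimator can be replaced by a nearly closest member of $\mathcal F$ in $L^r$. This at most doubles its $L^r$ error, up to an arbitrarily small term. For $r=2$, projection onto the Besov ball does not increase the error at all.

## 4. Classes of mixed smoothness

For Besov classes the sets $U_x$ are cubes and $B$ is bounded. Neither is true in the next example.

Let $\mathcal X$ be the $d$-dimensional torus, $d\ge2$. Let $P_0,P_1,\ldots$ be the projections of a periodized univariate multiresolution analysis with continuous, compactly supported orthonormal wavelets. Put $P_{-1}=0$. For $j\in\mathbb N_0^d$ write $|j|=j_1+\cdots+j_d$, and let $(\psi_{j,i})_i$ be the tensor-product basis of the range of $Q_j=\bigotimes_{e=1}^d(P_{j_e}-P_{j_e-1})$. For $\alpha>1/2$ define
$$W^\alpha(M)=\Big\{\sum_{j,i}\theta_{j,i}\psi_{j,i}:\ \sum_{j,i}2^{2\alpha|j|}\theta_{j,i}^2\le M^2\Big\}.$$
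With sufficiently regular wavelets, this is a ball in the Sobolev space of dominating mixed smoothness. Its classical $L^2$ rate is
$$\epsilon_n=\big(n^{-1}\log^{d-1}n\big)^{\alpha/(2\alpha+1)};$$
see Lin (2000).

**Theorem 4.** *Let $\mathcal F=W^\alpha(M)$ with $\alpha>1/2$, and let $r=2$. For every sufficiently large constant $K$ and all large $n$, uniformly in $k$ and $m$,*
$$V_n(k,m,K\epsilon_n)\asymp\left(\frac{\Lambda_k(n,m/n)}n\right)^{1-1/(2\alpha)}\log^{d-1}n .$$

## 5. A class on which the trade-off persists

Let $\mathcal X=\{-1,1\}^{\mathbb N}$ with the uniform product measure. For $\alpha>1/2$ put
$$\mathcal R^\alpha=\Big\{f(x)=\sum_i\theta_ix_i:\ \sum_ii^{2\alpha}\theta_i^2\le1\Big\}.$$
Take $r=2$ and draw the design from $\mu$. The projection estimator with $D$ terms has global risk $O(D^{-2\alpha}+D/n)$ and local risk $O(D^{1-2\alpha}+D/n)$. The orders $n^{-2\alpha/(2\alpha+1)}$ and $n^{-1+1/(2\alpha)}$ are therefore separately attainable, just as for $B^\alpha_{2,2}(M)$ on $[0,1]$. Here, however, they cannot be combined.

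**Theorem 5.** *Let $\mathcal F=\mathcal R^\alpha$ with $\alpha>1/2$, let $r=2$, and fix $\zeta>0$. There is $c>0$ such that, for all large $n$, every sequential procedure with at most $n$ observations and maximum global risk at most $n^{-1+1/(2\alpha)-\zeta}$ satisfies*
$$\sup_xR_{\rm loc}(\hat f,x)\ge c\left(\frac{\log n}n\right)^{1-1/(2\alpha)}.$$

A function in $\mathcal R^\alpha$ can be large at a point while most of its $L^2$ mass lies at much smaller heights, spread over the whole space. We do not have a necessary and sufficient condition on a class for the trade-off to disappear.

## 6. A constrained risk inequality for multistage experiments

Fix a $k$-stage procedure with at most $n$ observations, and two functions $f_0,f_1$. Let $\mathrm P_0,\mathrm P_1$ be the corresponding laws, and let batch $l$ end at time $\tau_l$. Define
$$S(t)=\sum_{t'\le t\wedge\tau_k}(f_1-f_0)^2(X_{t'}),\qquad S_l=S(\tau_l).$$
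The variable $S_k$ measures the information collected for telling $f_0$ from $f_1$. The following inequality restricts it only in expectation, and only under $\mathrm P_0$.

**Theorem 6.** *Let $\theta_0,\theta_1$ be real numbers with $\Delta=|\theta_1-\theta_0|>0$. Suppose that an estimator $\delta$ and the design satisfy*
$$\mathrm E_0|\delta-\theta_0|\le\Delta/G,\qquad \mathrm E_0S_k\le u,\qquad \mathrm E_0(S_k-S_1)\le\kappa u,$$
*where $1\le u\le\Lambda_k(G,\kappa)/64$. Then $\mathrm E_1|\delta-\theta_1|^r\ge\frac12(\Delta/2)^r$.*

**Proof.** Let $\mathcal G_t$ be generated by the auxiliary randomization and the first $t$ observations, and let $Z_t$ be the likelihood ratio of $\mathrm P_1$ to $\mathrm P_0$ on $\mathcal G_t$. The process $Z_t^2e^{-S(t)}$ is the likelihood ratio for the function $2f_1-f_0$, so it is a $\mathrm P_0$-martingale with mean one.

Let $\tau\le n$ be a stopping time, and let $E\in\mathcal G_\tau$ be an event on which $S(\tau)\le y$. The Cauchy–Schwarz inequality gives
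$$\mathrm P_1(E)=\mathrm E_0Z_\tau1_E\le\{e^y\,\mathrm P_0(E)\}^{1/2}.\tag{9}$$

Put $E_*=\{|\delta-\theta_0|\ge\Delta/2\}$, so that $\mathrm P_0(E_*)\le2/G$. It suffices to prove $\mathrm P_1(E_*)\le1/2$. The first-stage design has the same law under both measures, and hence
$$\mathrm P_1(S_1>8u)\le1/8.\tag{10}$$
By (2), we have $\log G\ge64u$, and one of the following two cases holds.

*Case 1: $L_k(G)\ge32u$.* Put $y_1=8u$ and $y_{l+1}=e^{2y_l}$. Then $y_l\ge8ul$ and $4y_{l+1}\le e^{4y_l}$. Since $4y_1\le L_k(G)$ and $L_k(G)>1$, exponentiating $k$ times gives $y_{k+1}\le G$.

For $l<k$, the variable $S_{l+1}$ is determined at time $\tau_l$. Thus (9) and Markov's inequality yield
$$\mathrm P_1(S_l\le y_l,\ S_{l+1}>y_{l+1})\le(e^{y_l}u/y_{l+1})^{1/2}=(ue^{-y_l})^{1/2}\le e^{-3l}.$$
These bounds sum to less than $1/8$. With (10), we obtain $\mathrm P_1(S_k>y_k)\le1/4$. Finally,
$$\mathrm P_1(E_*,\ S_k\le y_k)\le(2e^{y_k}/G)^{1/2}\le(2e^{-y_k})^{1/2}<1/8 .$$

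*Case 2: $\log(1/\kappa)\ge32u$.* Let $\tau$ be the first $t$ with $S(t+1)>16u$, or $n$ if there is none. This is a stopping time because $S(t+1)$ is $\mathcal G_t$-measurable, and $S(\tau)\le16u$.

The event $\{S_1\le8u,\ S_k>16u\}$ belongs to $\mathcal G_\tau$ and has $\mathrm P_0$-probability at most $\kappa/8$. By (9), its $\mathrm P_1$-probability is at most $e^{-8u}$. Also,
$$\mathrm P_1(E_*,\ S_k\le16u)\le(2e^{16u}/G)^{1/2}\le e^{-8u}.$$
Together with (10), this gives $\mathrm P_1(E_*)\le1/2$. □

### 6.1. Discussion

For a fixed design, (9) is the change of measure behind the inequalities of Brown and Low (1996) and Cai, Low and Zhao (2007). With feedback, $S_k$ can be much larger under $\mathrm P_1$ than under $\mathrm P_0$. Theorem 6 says that each stage gains at most one exponential.

Unequal sample sizes under two hypotheses are a basic feature of sequential testing (Wald 1947). Repeatedly discarding apparent nulls is the idea of distilled sensing and sequential thresholding (Haupt, Castro and Nowak 2011; Malloy and Nowak 2014). Exponentially growing schedules, iterated logarithms and $\log^*$ rounds appear in the work of Agarwal *et al.* (2017) on selecting the best of many coins. Our layers follow a device known in property testing as Levin's work investment strategy; see Goldreich (2017). The information bound used for Theorem 5 is in the spirit of Arias-Castro, Candès and Davenport (2013). The contribution here is the merging theorem and the resulting exact order of the price of loss adaptation.

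## 7. Proofs of Theorems 1–5

We first turn Theorem 6 into a statement about most points. Families $(f_x)$ and estimators are assumed jointly measurable.

**Lemma 1.** *Let $0<\eta<1$, $G>0$ and $\Lambda=\Lambda_k(G,m/n)$. Suppose that $f_0$ and $f_x$, $x\in\mathcal X$, belong to $\mathcal F$ and satisfy*
$$\sup_z\int(f_x-f_0)^2(z)\,\mu(\mathrm dx)\le\frac{\eta\Lambda}{192n}.\tag{11}$$
*Let $\hat f\in\mathcal P(n,k,m)$ have $R_{\rm glob}(\hat f,f_0)\le\epsilon^r$, and put $\Delta_x=|f_x(x)-f_0(x)|$. Then, outside a set of measure at most $\eta$,*
$$\Delta_x\ge3G\epsilon/\eta\quad\text{implies}\quad R_{\rm loc}(\hat f,x)\ge\tfrac14(\Delta_x/2)^r .$$

**Proof.** Put $u=\Lambda/64$ and $\kappa=m/n$. Let $S_l^x$ denote $S_l$ for the pair $f_0,f_x$. By Fubini's theorem and Jensen's inequality, the integrals over $x$ of
$$\mathrm E_0S_k^x,\qquad \mathrm E_0(S_k^x-S_1^x),\qquad \mathrm E_0|\hat f(x)-f_0(x)|$$
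are at most $\eta u/3$, $\eta\kappa u/3$ and $\epsilon$. Outside a set of measure at most $\eta$, the three quantities are therefore at most $u$, $\kappa u$ and $3\epsilon/\eta$.

If $u\ge1$, apply Theorem 6. If $u<1$, the Kullback–Leibler divergence $\mathrm E_0S_k^x/2$ is at most $1/2$. By Pinsker's inequality, so is the total variation distance. Under one of the two functions, the error at $x$ is then at least $\Delta_x/2$ with probability at least $1/4$. □

We use two standard facts about Besov spaces with $\nu>0$; see DeVore and Popov (1988) and Triebel (1992).

* **(B1)** Every $h\in B^\alpha_{p,q}(2M)$ satisfies $\sup|h|\le C$. On each cube of side $b$ in $[0,1]^d$, it is uniformly within $Cb^\nu$ of a polynomial of degree at most $\lfloor\alpha\rfloor$.
* **(B2)** For a fixed smooth, compactly supported $\phi$ and $0<b\le1$, the function $\phi((\cdot-x)/b)$ has Besov norm at most $Cb^{-\nu}$.

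**Proof of Theorem 1.** Choose a smooth $\phi$ supported in $[-1/2,1/2]^d$, with $0\le\phi\le1=\phi(0)$. For a small constant $c_0$, put
$$G=\frac{c_0\eta\rho_n}{3\epsilon},\qquad \Lambda=\Lambda_k(G,m/n),\qquad b=(\Lambda/n)^{1/(2\nu+d)},$$
and let $f_x=f_0+c_0b^\nu\phi((\cdot-x)/b)$.

Since $\epsilon\ge1/n$, we have $b\le1$. By (B2), $f_x\in\mathcal F$ when $c_0$ is small enough in terms of $M-M'$. The left side of (11) is at most $c_0^2b^{2\nu+d}=c_0^2\Lambda/n$, so (11) holds when $c_0^2\le\eta/192$. Moreover,
$$\Delta_x=c_0(\Lambda/n)^\beta\ge c_0\rho_n=3G\epsilon/\eta .$$
Lemma 1 now gives (3), because $\Lambda\asymp\Lambda_k(\rho_n/\epsilon,m/n)$. □

**Proof of Theorem 2.** After the possible replacement of $k$ by 1, we have $\Lambda\ge L_k(G)$. If $k\ge2$, we also have $\Lambda\ge\log(1/\kappa)$. Induction on $l$ gives
$$w_{i,l}\ge\max(\Lambda,l),\qquad w_{i,l}\ge L_{k-l+1}(G)+i\qquad(1\le l\le k).\tag{12}$$

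*Sample size.* Since $a_i\le H$ and $w_{i,l}\ge1$, we have $n_{i,l}\le Cw_{i,l}/a_i^2$. The first stage therefore takes at most
$$C\sum_i\frac{N_iw_{i,1}}{a_i^2}\le\frac C{va^2}\sum_{i\ge0}2^{i(s-2)}(\Lambda+i)\le\frac{C\Lambda}{va^2}$$
observations, where we used $s<2$. Stage $l+1$ of layer $i$ takes at most
$$\gamma_{i,l}N_in_{i,l+1}\le C\kappa2^{-l}N_iw_{i,1}/a_i^2$$
observations. Summing over $l$ and $i$ gives the second bound on the sample size.

*The individual tests.* Fix $f$, condition on $g$, and write $h=f-g$. We may generate all $k$ sample means at every probe in advance, and reveal them only when required. Say that a probe *passes test $l$* if its $l$th mean differs from $g(z)$ by more than $3a_i/2$. Put
$$\pi_{i,l}=\exp\{-(3A+3)w_{i,l}\}.$$
The noise in that mean is at least $a_i/2$ in absolute value with probability at most $\exp(-n_{i,l}a_i^2/8)\le\pi_{i,l}$. Hence a probe with $|h(z)|\le a_i$ passes with probability at most $\pi_{i,l}$. A probe with $|h(z)|\ge2a_i$ fails with probability at most $\pi_{i,l}$.

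*Local risk.* A probe that passes all $k$ tests becomes an alarm, whenever its layer stops. If $|h(z)|\ge2a_i$, it passes them all with probability at least $1-\sum_l\pi_{i,l}\ge1/2$. The positions and tests of different probes are independent, so
$$\mathrm P(x\notin\Omega\mid g)\le\exp\Big(-\frac12\sum_iN_i\,\mu\{z\in U_x:|h(z)|\ge2a_i\}\Big).$$

If $|h(z)|\ge2a$, the largest $i$ with $2a_i\le|h(z)|$ is one of the layers and satisfies $2^i>|h(z)|/(4a)$. Put $M_x=(v^{-1}\int_{U_x}|h|^s\,\mathrm d\mu)^{1/s}$. Since $\mu(U_x)\le v$, the sum in the exponent is at least
$$\frac1v\int_{U_x}\Big(\frac{|h|}{4a}\Big)^s1\{|h|\ge2a\}\,\mathrm d\mu\ge\Big(\frac{M_x}{4a}\Big)^s-1 .$$
By (4),
$$|h(x)|^r\,\mathrm P(x\notin\Omega\mid g)\le(\rho+BM_x)^r\exp\Big\{\frac12-\frac12\Big(\frac{M_x}{4a}\Big)^s\Big\}\le C(\rho+Ba)^r .$$
Taking expectations and adding the risk of $T$ proves (6).

*Global risk.* The estimator $T$ is independent of $\Omega$, so
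$$R_{\rm glob}(\hat f,f)\le R_{\rm glob}(g,f)+\rho^r\,\mathrm E\mu(\Omega).\tag{13}$$
By Condition (M), $\mu(\Omega)$ is at most $v$ times the number of alarms.

Consider one layer, condition also on its probe positions, and drop the index $i$ from $N_i$, $w_{i,l}$, $\gamma_{i,l}$ and $\pi_{i,l}$. Let $N'$ be the number of probes with $|h(z)|>a_i$. Let $F_l$ be the number of the other probes that pass test $l$. Then $F_l$ is stochastically dominated by a binomial $(N,\pi_l)$ variable, and the number of alarms is at most
$$N'+F_k+\sum_{l<k}F_l\,1\{N'+F_l>\gamma_lN\}.\tag{14}$$

For $l<k$, (12) gives $1\le1/\gamma_l\le\kappa^{-1}2^le^{w_l}\le e^{3w_l}$. Consequently
$$\pi_l/\gamma_l\le\pi_l/\gamma_l^A\le e^{-3l}<1/8 .$$
The event in (14) requires $N'>\gamma_lN/2$ or $F_l>\gamma_lN/2$. For the first possibility,
$$\mathrm EF_l1\{N'>\gamma_lN/2\}\le2N'\pi_l/\gamma_l\le2e^{-3l}N'.$$
For the second, note that a binomial $(N,\pi)$ variable $F$ satisfies $\mathrm EFe^F\le eN\pi e^{2N\pi}$. Hence
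$$\mathrm EF_l1\{F_l>\gamma_lN/2\}\le eN\pi_le^{-\gamma_lN/4}\le CN\pi_l(\gamma_lN)^{-A}\le Ce^{-3l}N^{1-A}.$$
Finally, (12) gives $\pi_k\le G^{-A}e^{-3i}$.

Now average (14) over the probe positions and sum over the layers. Since $2^{is}\le vN_i\le2^{is+1}$,
$$\mathrm E\{\mu(\Omega)\mid g\}\le C\sum_{i\ge0}\Big[2^{is}\mu\{|h|>2^ia\}+2^{is}e^{-3i}G^{-A}+2^{-is(A-1)}v^A\Big].$$
The first terms sum to at most $2\int_{|h|>a}(|h|/a)^s\,\mathrm d\mu$. The other two series are geometric. Substitution in (13) proves (7). □

**Proof of Theorem 3.** Put $G=\max(1,\rho_n/\epsilon)$, $\kappa=m/n$ and $\Lambda=\Lambda_k(G,\kappa)$. This is the value of $\Lambda_k$ in the theorem, and $\Lambda\le L_1(n)$. Partition $[0,1]^d$ into equal cubes of side $b\asymp(\Lambda/n)^{1/(2\nu+d)}$. Let $U_x$ be the cube containing $x$, and put $v=b^d$.

On a cube, the supremum of a polynomial of fixed degree is at most a constant times its mean absolute value. By (B1), Condition (M) therefore holds with $s=1$, bounded $B$ and $H$, and $\rho=Cb^\nu$.

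Let $\mathcal K$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on this partition. Then $|\mathcal K(x,z)|\le Cv^{-1}1\{z\in U_x\}$. From $n'=\lfloor n/3\rfloor$ independent uniform design points, form
$$T(x)=\frac1{n'}\sum_tY_t\,\mathcal K(x,X_t).\tag{15}$$
Its bias is at most $Cb^\nu$ by (B1). Since $n'v\ge1$ for large $n$, Rosenthal's inequality bounds the $L^r(\mathrm P_f)$ norm of its stochastic error by $C(nv)^{-1/2}\le Cb^\nu$. After enlarging the constant in $\rho$, we have $R_{\rm loc}(T,x)\le\rho^r$ for all $x$.

Replace the given one-stage estimator by a nearly closest member $g$ of a countable dense subset of $\mathcal F$. Its maximum global risk is at most $(3\epsilon)^r$. Take $a=C_1(\Lambda/(nv))^{1/2}\asymp\rho$. For large $C_1$, the screening uses at most $n/6$ observations in its first stage and at most $m/6$ afterwards. The whole procedure is then in $\mathcal P(n,k,m)$, and (6) is the required local bound.

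In (7), we have $|h|/a\le(|h|/a)^r$ on $\{|h|>a\}$. The integral term therefore contributes at most $C(\rho/a)^rR_{\rm glob}(g,f)\le C\epsilon^r$. For $A\ge2r$,
$$\rho^rG^{-A}\le C\rho_n^rL_1(G)^{r\beta}G^{-2r}\le C(\rho_n/G)^r\le C\epsilon^r .$$
Finally, $v$ is bounded by a negative power of $n$, so $\rho^rv^A\le Cn^{-r}\le C\epsilon^r$ for a large enough fixed $A$. □

**Proof of Corollary 2.** Repeat the preceding construction with the given pilot and with $G=n$, $\kappa=1$ and $k=\log^*n$, so that $\Lambda=1$. Use $\lfloor\eta n/2\rfloor$ observations for $T$, which gives $\rho=C_\eta\rho_n$. Take $a=C_1\rho$. For large $C_1$, the screening uses at most $\eta n/2$ observations, and the integral term in (7) contributes at most $\eta R_{\rm glob}(g,f)$. For large $A$ and $n$, the remaining terms contribute at most $n^{-r}$. The local bound follows from (6). □

**Proof of Theorem 4.** Put $\Lambda=\Lambda_k(n,m/n)$ and choose an integer $J$ with $2^{2\alpha J}\asymp n/\Lambda$. Let
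$$D=2^JJ^{d-1},\qquad \rho=C(\Lambda D/n)^{1/2}.$$
Since $J\asymp\log n$, the claim is that $V_n\asymp\rho^2$.

For each $j$ there are of order $2^{|j|}$ functions $\psi_{j,i}$. They are bounded by $C2^{|j|/2}$, and their supports have bounded overlap. Let $\mathcal K$ be the kernel of $\sum_{|j|\le J}Q_j$. Then
$$\int\mathcal K(x,z)^2\,\mathrm dz=\mathcal K(x,x)\le CD,\qquad \int\mathcal K(x,x)\,\mathrm dx\ge cD.\tag{16}$$
By the Cauchy–Schwarz inequality, $W^\alpha(2M)$ is uniformly bounded, and each of its members satisfies
$$\Big|h(x)-\int\mathcal K(x,z)h(z)\,\mathrm dz\Big|\le C\Big(\sum_{|j|>J}2^{(1-2\alpha)|j|}\Big)^{1/2}\le\rho/2,\tag{17}$$
provided the constant in $\rho$ is large. By (16) and (17), the estimator (15) with this kernel has local risk at most $\rho^2$.

*Condition (M).* Write $P_j=\bigotimes_eP_{j_e}$, and expand each $Q_j$ in these projections, as in Smolyak (1963). The coefficient of $P_j$ in the operator with kernel $\mathcal K$ is $\sum(-1)^{|\omega|}$, summed over $\omega\in\{0,1\}^d$ with $|j|+|\omega|\le J$. It is bounded by $2^d$ and vanishes outside $\mathcal J=\{j:J-d<|j|\le J\}$.

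The kernel of $P_j$ is bounded by $C2^{|j|}1\{z-x\in R_j\}$, where $R_j$ is a centred box with sides at most $C2^{-j_e}$. Therefore
$$|\mathcal K(x,z)|\le C2^J\chi(z-x),\qquad \chi=\sum_{j\in\mathcal J}1_{R_j}.$$
For $j,j',j''\in\mathcal J$, the coordinatewise maximum satisfies
$$|j\vee j'\vee j''|\ge|j|+\tfrac14\big(\|j'-j\|_1+\|j''-j\|_1\big)-d/2 .$$
Summing first over $j'$ and $j''$ gives
$$\int\chi^3\le C\sum_{j,j',j''\in\mathcal J}2^{-|j\vee j'\vee j''|}\le CJ^{d-1}2^{-J}=:v .$$
Take $U_x=x+\{\chi\ge1\}$. This set has measure at most $v$, as does $\{x:z\in U_x\}$. By (17) and Hölder's inequality, (4) holds with $s=3/2$ and $B=C2^Jv\asymp J^{d-1}$.

*The pilot.* Use a separate uniform sample of size $\lfloor n/3\rfloor$. Let $\tilde f$ be the projection estimator on the levels $|j|\le J_0$. Its global risk is at most $C(2^{-2\alpha J_0}+2^{J_0}J_0^{d-1}/n)$, which is $O(\epsilon_n^2)$ for the best $J_0$.

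Put $\sigma=C(\log n/n)^{1/2}$. Let $\mathcal C$ consist of the members of $\mathcal F$ whose coefficients are within $\sigma$ of the empirical coefficients at all levels with $2^{2\alpha|j|}\le n$. Since $\alpha>1/2$, Bernstein's inequality and a union bound give $\mathrm P_f(f\notin\mathcal C)\le n^{-3}$, if the constant in $\sigma$ is large. Let $g$ be the $L^2$ projection of $\tilde f$ onto the closed convex set $\mathcal C$, or zero if $\mathcal C$ is empty. Then $R_{\rm glob}(g,f)\le C\epsilon_n^2$.

When $f\in\mathcal C$, every coefficient of $h=f-g$ is at most $C\sigma$ in absolute value. At the levels not constrained by $\mathcal C$, this follows from $h\in W^\alpha(2M)$. Hence
$$\|Q_jh\|_3^3\le C2^{|j|/2}\min\big(2^{|j|}\sigma^3,\ \sigma2^{-2\alpha|j|}\big).$$
Summing the cube roots over $j$ gives $\|h\|_3\le C\sigma^{2\alpha/(2\alpha+1)}\log^{d-1}n$.

*Upper bound.* Apply Theorem 2 with $G=n$, $\kappa=m/n$, a large fixed $A$, and $a=C_1(\Lambda/(nv))^{1/2}$. The budget is met for large $C_1$, as before. Since $Ba\asymp\rho$, the local risk is $O(\rho^2)$. The integral term in (7) contributes at most
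$$C\rho^2a^{-3}\,\mathrm E\|h\|_3^3\le(\log n)^C\epsilon_n^3/\rho=o(\epsilon_n^2),$$
because $\rho/\epsilon_n$ exceeds a positive power of $n$. The remaining terms are also $o(\epsilon_n^2)$.

*Lower bound.* By (16), $\mathcal K(x,x)\ge cD$ on a set of measure at least $2\eta$, for some constant $\eta>0$. Take $f_0=0$ and $f_x=t\mathcal K(x,\cdot)$, where $t^2=c_0\Lambda/(nD)$. Take $G=n^\zeta$ with $\zeta>0$ so small that $G\epsilon_n=o(\rho)$. Then $\Lambda_k(G,m/n)\asymp\Lambda$.

The squared norm of $f_x$ in the definition of $W^\alpha$ is at most $Ct^22^{2\alpha J}D\le Cc_0$. The left side of (11) is at most $Cc_0\Lambda/n$. Lemma 1 therefore applies for small $c_0$. Since $\Delta_x\ge c\rho$ on a set of measure at least $2\eta$, it gives $V_n\ge c\rho^2$. □

**Proof of Theorem 5.** Put $\zeta'=\frac12\min\{\zeta,1/(2\alpha)\}$ and
$$\lambda=\tfrac12\zeta'\log n,\qquad D=\big\lfloor(n/(4\lambda))^{1/(2\alpha)}\big\rfloor,\qquad \sigma^2=\frac\lambda{nD},\qquad t=\frac{\sigma D}4 .$$
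Then $t^2\asymp(\log n/n)^{1-1/(2\alpha)}$. Suppose, for a contradiction, that $R_{\rm loc}(\hat f,x)\le t^2/4$ for all $x$.

Draw $\theta_1,\ldots,\theta_D$ independently from $N(0,\sigma^2)$, and set the other coefficients to zero. By Chebyshev's inequality, the event
$$E=\{\|\theta\|_2^2\le4\lambda/n,\ \|\theta\|_1\ge2t\}$$
has probability $1-O(1/D)$. On $E$, the function belongs to $\mathcal R^\alpha$.

Let $x^*$ have coordinates $\operatorname{sgn}\theta_i$ for $i\le D$, followed by independent random signs. Then $x^*$ has law $\mu$ and is independent of the data given $\theta$. Also $f(x^*)\ge2t$ on $E$. For large $n$ it follows that
$$\mathrm P\{\hat f(x^*)\ge t\}\ge\tfrac34\mathrm P(E)\ge\tfrac12 .$$
If $x'\sim\mu$ is independent of everything else, the global risk bound gives
$$\mathrm P\{\hat f(x')\ge t\}\le\mathrm P(E^c)+\frac{2n^{-1+1/(2\alpha)-\zeta}+8\lambda/n}{t^2}\le C(D^{-1}+n^{-\zeta})\le n^{-\zeta'}.$$
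By the data processing inequality, the mutual information satisfies
$$I(\theta;\text{data})\ge I(x^*;\text{data})\ge\tfrac12\zeta'\log n-\log2=\lambda-\log2 .$$

On the other hand, under any sequential design the posterior of $\theta$ is Gaussian, with covariance at most $\sigma^2$ times the identity. The posterior variance of $f$ at the next design point is thus at most $\sigma^2D$. Each observation adds at most $\frac12\log(1+\sigma^2D)\le\lambda/(2n)$ to the mutual information. Hence $I(\theta;\text{data})\le\lambda/2$, a contradiction for large $n$. □
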